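# The Probability of Stability in Heterogeneous Oscillator Ising Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator Ising machine (OIM) can reliably return a spin configuration only if that configuration is a stable equilibrium. For random antiferromagnetic networks, Allibhoy, Montanari, Pasqualetti, and Motter computed the mean Hessian eigenvalue at a given Ising energy. Stability, however, is decided by the smallest eigenvalue. Here, we determine the exact exponential rate of the probability of stability at a given energy, for degrees ranging from polylogarithmic to linear in the network size. The rate is a finite-dimensional variational formula. It is exact for homogeneous regularization and for an explicit range of heterogeneous regularization, and it bounds the probability from above outside that range. The formula proves that lower energy states are exponentially more likely to be stable. It also shows that heterogeneity at fixed mean makes stability exponentially less likely, and it gives a level of regularization below which no spin configuration is stable.

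## I. Introduction

Many hard combinatorial problems can be written as the minimization of an Ising Hamiltonian [1], which has motivated hardware that minimizes such Hamiltonians by physical relaxation. Oscillator Ising machines do so with coupled phase oscillators, whose phases are pushed toward two values by a regularization term [2]. Every spin configuration is an equilibrium of the machine, and the regularization parameters select the stable ones. A basic design question is therefore how likely a configuration of a given energy is to be stable.

*Related Work:* The dependence of stability on energy was examined numerically in [3]. The closest work is [4], which expresses the Hessian through a signed Laplacian and introduces the ensemble used here. Its main result for frustrated networks, Theorem 2, states that a uniformly chosen Hessian eigenvalue has conditional mean $-2h/N+2\mathbb E[\mu_i]$ at energy $h$. From this and a conjectured variance formula, the authors argue that low energy and heterogeneity favor the stability of optimal states, and they leave the extremal eigenvalues open. The tutorial [5] restates the identity, and the survey [6] studies the smallest eigenvalue on sampled graphs. We are not aware of an earlier determination of the probability of stability.

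Exponential rates are known for stability under single spin flips [7]–[10], which constrains only the diagonal of the Laplacian. Spectral constraints appear in the physics analysis of coherent Ising machines in [11]. Typical extreme eigenvalues of random Laplacians are described in [12], and large deviations for Wigner matrices with a deterministic deformation in [13]. In our problem the diagonal is a function of the off-diagonal entries, and its whole empirical distribution must deviate.

*Statement of Contributions:* Let $d=Np(1-p)$, where $p$ is the edge probability, and write the conditional mean eigenvalue of [4] as $m\sqrt d$. For energies $h\le0$ of order at most $N\sqrt d$, our main result (Theorem 2) reads

$$\mathbb P[\text{stable}\mid\mathcal H=h]=\exp\{-N\mathcal I_F(m)+o(N)\}.$$

Here $F$ describes the heterogeneity, which must satisfy a fourth-moment condition for the lower bound. Positive energies carry an explicit extra term. The rate is infinite for $m\le2$, in agreement with the value of the semidefinite relaxation found in [14]. For $m>2$ it is finite, strictly decreasing in $m$, and strictly increasing in the amplitude of $F$. The main technical step is a resampling argument that prescribes all signed degrees of the graph while controlling its adjacency matrix in operator norm. We also prove a monotonicity theorem valid for every network size.

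## II. Preliminaries

### A. Notation

For $x\in\mathbb R^N$, let $\bar x$ be the average of its entries. Scalar functions act on vectors entrywise. We write $\mathbf 1$ for the all-ones vector, $\Pi=I-\mathbf 1\mathbf 1^\top/N$, $\Lambda=\log N$, and $t_\pm=\max(\pm t,0)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\xi$ is a standard Gaussian scalar or vector. Limits are taken as $N\to\infty$.

### B. Probabilistic Tools

We use the scalar and matrix Bernstein inequalities, Talagrand's convex concentration inequality, the Brascamp–Lieb variance inequality, and the following facts. To *tilt* a law by $X$ is to reweight it proportionally to $e^X$.

**(T1)** Let $X$ be centered with variance $v$, $|X|\le b$, and $|t|b\le1$. By Taylor expansion, $\log\mathbb Ee^{tX}=t^2v/2+O(|t|^3bv)$. After tilting by $tX$, the mean is $tv+O(t^2bv)$ and the variance is $O(v)$.

**(T2)** If a sum of $n$ independent Bernoulli variables has an integer mean, that integer is a mode [15]. It therefore has probability at least $1/(n+1)$.

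**(T3)** For a coordinatewise nondecreasing function of independent Bernoulli variables, the conditional expectation given their sum is nondecreasing in the sum [16].

In the last two facts, $W$ is symmetric with zero diagonal. Its upper entries are independent, centered, of variance $1/N$, and bounded by $b\to0$.

**(T4)** If $x$ is deterministic and its empirical distribution tends to $\nu$, the spectral distribution of $\operatorname{diag}(x)-W$ tends in probability to the free convolution $\nu\boxplus\mathrm{sc}$ with the semicircle law. The transform $G(z)=\int(\lambda-z)^{-1}\,d(\nu\boxplus\mathrm{sc})$ satisfies $G(z)=\int(x-z-G(z))^{-1}\nu(dx)$ for $\operatorname{Im}z>0$ [17]. The map $\nu\mapsto\nu\boxplus\mathrm{sc}$ does not increase Lévy distances [18].

**(T5)** Let $W^{\rm g}$ be the centered Gaussian matrix with the covariance of $W$, and let $B$ be deterministic and symmetric. By [19, Sec. 2.2], with probability at least $1-1/N$ and uniformly in $B$,

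$$|\lambda_{\max}(W-B)-\mathbb E\lambda_{\max}(W^{\rm g}-B)|=O\big(\sqrt{\Lambda/N}+b^{1/3}\Lambda^{2/3}+b\Lambda\big).$$

## III. Problem Formulation

Let $J$ be a symmetric coupling matrix with zero diagonal. The Ising Hamiltonian of $\sigma\in\{-1,1\}^N$ is $\mathcal H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j$, and the OIM with regularization parameters $\mu$ is the gradient system

$$\dot\theta_i=\sum_jJ_{ij}\sin(\theta_j-\theta_i)-\mu_i\sin(2\theta_i).$$

We identify $\sigma$ with the equilibrium at which $\cos\theta_i=\sigma_i$. Following [4], let $A_{ij}=J_{ij}\sigma_i\sigma_j$ be the signed adjacency matrix. The Hessian at $\sigma$ is

$$H=\operatorname{diag}(A\mathbf 1)-A+2\operatorname{diag}(\mu).$$

Thus $H\mathbf 1=2\mu$, and the mean eigenvalue is $-2\mathcal H/N+2\bar\mu$. We call $\sigma$ *stable* if it is asymptotically stable. For this, $H\succ0$ is sufficient and $H\succeq0$ is necessary.

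*Example 1:* Take $N=2$, $J_{12}=-1$, and $\sigma=(1,1)$. The choices $\mu=(\frac32,\frac32)$ and $\mu=(\frac12,\frac52)$ give the Hessians $\begin{bmatrix}2&1\\1&2\end{bmatrix}$ and $\begin{bmatrix}0&1\\1&4\end{bmatrix}$. The energies and mean eigenvalues agree, but only the first equilibrium is stable. △

We work in the ensemble $\mathcal G_N(p,p_2)$ of [4]. For $i<j$, the coupling $J_{ij}$ is $-1$ with probability $p$ and $0$ otherwise. Each spin is $+1$ with probability $p_2$. All these variables are independent.

*Problem 1:* In the ensemble $\mathcal G_N(p,p_2)$:

(i) Determine the probability that $\sigma$ is stable given $\mathcal H(\sigma)=h$.

(ii) Determine how this probability changes with $h$ and with the heterogeneity of $\mu$.

## IV. Signed Graphs at a Given Energy

The signed graph already yields a monotonicity statement without asymptotics.

**Theorem 1** *(Monotonicity in the energy).* Fix $N$, $p$, $\mu$, $\sigma$, and $z\in\mathbb R$. Then $\mathbb P[\lambda_{\min}(H)>z\mid\sigma,\ \mathcal H=h]$ is nonincreasing over the attainable values of $h$.

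*Proof:* Given $\sigma$, the variables $A_{ij}+1_{\{\sigma_i=\sigma_j\}}$, $i<j$, are independent Bernoulli variables whose sum is a constant minus $\mathcal H$. Since $v^\top Hv=\sum_{i<j}A_{ij}(v_i-v_j)^2+2\sum_i\mu_iv_i^2$, the smallest eigenvalue is nondecreasing in each of them. Apply (T3). ∎

To obtain the size of the probability, we center and rescale. Set $d=Np(1-p)$, $W_{ii}=0$, and

$$W_{ij}=\frac{(J_{ij}+p)\sigma_i\sigma_j}{\sqrt d},\qquad \ell=W\mathbf 1,\qquad s_\sigma=\frac{p\,\mathbf 1^\top\sigma}{\sqrt d},\qquad r=\frac{2\mu}{\sqrt d},\qquad f=\Pi r.$$

Given $\sigma$, the upper entries of $W$ are independent and centered, with variance $1/N$. Each takes two values at distance $d^{-1/2}$. Substituting $A/\sqrt d=W-(p/\sqrt d)(\sigma\sigma^\top-I)$ gives

$$\frac{H}{\sqrt d}=\operatorname{diag}(\ell-s_\sigma\sigma+r)-W+\frac p{\sqrt d}\sigma\sigma^\top. \tag{1}$$

Let $\chi_N=-2h/(N\sqrt d)$. Taking traces in (1),

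$$\mathcal H=h\iff\bar\ell=\chi_\sigma,\qquad\text{where }\chi_\sigma=\chi_N+s_\sigma\bar\sigma-\frac p{\sqrt d}. \tag{2}$$

Note that $s_\sigma\bar\sigma\ge\sqrt d\,\bar\sigma^2$ and $|\bar\sigma|\le|s_\sigma|/\sqrt d$.

## V. Ensembles of Networks

The first assumption below is in force throughout this section. The second is used only for the lower bound in Theorem 2.

**Assumption 1** *(Scaling).*

(i) $d\ge(\log N)^{16}$, and $p_2\in(0,1)$ is fixed.

(ii) The vector $\mu\in\mathbb R^N$ is deterministic, $\|r\|_\infty=O(1)$, and $\bar r$ converges. The empirical distribution of $f$ converges to the law of a random variable $F$, which is then bounded and centered.

(iii) $h=h_N$ is an integer, and $\chi_N\to\chi\in\mathbb R$.

We put $m=\chi+\lim\bar r$. This is the limit of the conditional mean eigenvalue divided by $\sqrt d$.

**Assumption 2** *(Range of heterogeneity).* There is $\rho\in(0,1)$ such that $\bar r>0$ and $(\overline{f^4})^{1/2}\le\rho^2\bar r$ for all large $N$.

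Every positive homogeneous $\mu$ satisfies Assumption 2. Suppose next that the $\mu_i$ are drawn from $\mathcal U[a,b]$ as in [4], with $0\le a<b$ and with $a/\sqrt d$, $b/\sqrt d$ convergent. Then $(\overline{f^4})^{1/2}/\bar r\le(1+o(1))(b-a)/\sqrt{5d}$ almost surely. Hence almost every draw satisfies Assumptions 1(ii) and 2 if $b-a\le2.2\sqrt d$. This includes every fixed interval and every interval with mean at most $1.1\sqrt d$. Our probabilities are conditional on the draw.

### A. Distribution of the Ising Hamiltonian

**Lemma 1** *(Probability of an energy level).* If $p_2=\frac12$, then $\mathbb P[\mathcal H=h]=\exp\{-N\chi_+^2/4+o(N)\}$.

*Proof:* By (T1), uniformly in $\sigma$ and in bounded $\kappa$,

$$\log\mathbb E[e^{\kappa N\bar\ell}\mid\sigma]=N\kappa^2+o(N), \tag{3}$$

and tilting by $\kappa N\bar\ell$ gives $\bar\ell$ the mean $2\kappa+o(1)$. Since $\chi_\sigma\ge\chi-o(1)$, Chernoff's bound with $\kappa=\chi_+/2$ proves the upper bound.

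For the lower bound, let $n\equiv N\pmod2$ be nearest to $(\chi_-N\sqrt d/p)^{1/2}$. Then $n=o(N)$, so the event $\mathbf 1^\top\sigma=n$ has probability $e^{-o(N)}$. On this event $\chi_\sigma\to\chi_+$. Choose $\kappa\to\chi_+/2$ so that the tilted mean of $\bar\ell$ is exactly $\chi_\sigma$. By (2) and (T2), the tilted probability of $\mathcal H=h$ is at least $N^{-2}$. Undoing the tilt with (3) completes the proof. ∎

### B. The Rate Function

Let $V(y)=y+1/y$ for $y>0$ and $V(y)=\infty$ otherwise. For $\beta>0$, let $Z(w,\beta)=\mathbb Ee^{-\beta V(w+\xi)}$. Define

$$\Phi_F(c,s;\beta,\tau)=-\mathbb E\log\frac{e^{\tau}Z(c+F-s,\beta)+e^{-\tau}Z(c+F+s,\beta)}2,$$

$$K_F(m;c,s)=\sup_{\beta>0,\ \tau\in\mathbb R}\{\Phi_F(c,s;\beta,\tau)-\beta m\},\qquad \mathcal I_F(m)=\inf_{c,s\in\mathbb R}K_F(m;c,s). \tag{4}$$

The parameter $s$ will be the limit of $s_\sigma$. Given $F$, let $P_{c,s}$ be the law of $(S,Y)$, where $S$ is a uniform sign and $Y=c+F-sS+\xi$.

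**Lemma 2** *(Properties of the rate).* If $m\le2$, then $\mathcal I_F(m)=\infty$. For $m>2$:

(i) Both extrema in (4) are finite and attained, and $K_F$ is continuous in $m$. Given $F$, tilt $P_{c,s}$ by $\tau S-\beta V(Y)$ with the maximizing $(\beta,\tau)$. The resulting law has $\mathbb ES=0$, $\mathbb EV(Y)=m$, and mean relative entropy $K_F(m;c,s)$ with respect to $P_{c,s}$.

(ii) $\mathcal I_F$ is positive and strictly decreasing.

(iii) If $F\not\equiv0$ and $0\le t<1$, then $\mathcal I_{tF}(m)<\mathcal I_F(m)$.

(iv) For $F\equiv0$ one can take $s=0$, so that $\mathcal I_0(m)=\min_c\max_{\beta>0}\{-\log Z(c,\beta)-\beta m\}$.

*Proof:* We have $V\ge2$, with equality only at $1$. Hence $e^{2\beta}Z(w,\beta)\to0$ and $\beta^{-1}\log Z(w,\beta)\to-2$ as $\beta\to\infty$, uniformly for bounded $w$. The first limit settles the case $m\le2$.

(i) By the second limit, $\Phi_F-\beta m\to-\infty$ as $\beta+|\tau|\to\infty$. This function extends continuously to $\beta=0$, where its derivative in $\beta$ is $+\infty$ because $1/y$ is not integrable at $0$. So there is a maximizer with $\beta>0$. The first-order conditions are $\mathbb ES=0$ and $\mathbb EV(Y)=m$. The mean relative entropy is then $\mathbb E[\tau S-\beta V(Y)]+\Phi_F=K_F$. Being finite and convex in $m$, $K_F$ is continuous in $m$.

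Next, $V(y)\ge|y|$ gives $Z(w,1)=O(e^{-|w|})$. Taking $\beta=1$ and $\tau=(|c-s|-|c+s|)/2$ yields $K_F\ge\max(|c|,|s|)-O(1)$. As $K_F$ is lower semicontinuous in $(c,s)$, its infimum is attained.

(ii) Let $m<m'$, let $(c,s)$ be optimal for $m$, and let $(\beta',\tau')$ attain $K_F(m';c,s)$. Then

$$\mathcal I_F(m)\ge K_F(m';c,s)+\beta'(m'-m)>\mathcal I_F(m').$$

Taking $\tau=0$ and $\beta\downarrow0$ shows that $\mathcal I_F\ge0$, so strict decrease implies positivity.

(iii) Let $\Psi=-\log Z(\cdot,\beta)$. Then $1-\Psi''(w)$ is the variance of the density proportional to $e^{-(y-w)^2/2-\beta V(y)}$. Since $V''>0$ on $(0,\infty)$, this variance is less than $1$ by the Brascamp–Lieb inequality. Thus $\Psi$ is strictly convex. The Gibbs variational principle gives

$$\max_\tau\Phi_{tF}(c,ts;\beta,\tau)=\min_\pi\mathbb E\big[\log(2\pi(S\mid F))+\Psi(c+t(F-sS))\big], \tag{5}$$

where $\pi$ ranges over conditional laws of a sign $S$ given $F$ with $\mathbb ES=0$.

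The minimizer for $t=1$ gives positive conditional probability to both signs, so $F-sS$ is centered and not identically zero. With this $\pi$ fixed, the expectation in (5) is strictly increasing in $t\ge0$. Thus (5) is strictly smaller at $t<1$ than at $t=1$. Apply this with $(c,s)$ optimal for $\mathcal I_F(m)$ and $\beta$ optimal for $K_{tF}(m;c,ts)$.

(iv) For $F\equiv0$ and $t=1$, (5) equals $\frac12[\Psi(c-s)+\Psi(c+s)]\ge\Psi(c)$. ∎

### C. The Lower Edge of the Hessian Spectrum

The next two lemmas explain the role of $V$. Roughly, $\operatorname{diag}(x)-W$ is positive when some shift $y=x-t\mathbf 1$ satisfies $\overline{V(y)}\le\bar x$, and only then. We need necessity for all $x$ simultaneously, because the diagonal in (1) depends on $W$.

Let $g(y)=V(y)-y$. Since $g$ is positive and lower semicontinuous, we can fix smooth, compactly supported functions $0\le g_k\uparrow g$. Put $V_k(y)=y+g_k(y)$.

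**Lemma 3** *(Necessary condition).* Fix $k$ and $C,\eta>0$. Given $\sigma$, the following holds with probability $1-e^{-\Omega(Nd)}$. For every $x\in[-1,\infty)^N$ with $\bar x\le C$ such that $\operatorname{diag}(x)-W$ has at most one negative eigenvalue, there is $t\in[0,1]$ with $\overline{V_k(x-t\mathbf 1)}\le\bar x+\eta$.

*Proof:* We begin with the limiting statement, in the manner of [20]. Suppose that $\nu\boxplus\mathrm{sc}$ is supported in $[0,\infty)$, and put $\omega(z)=z+G(z)$. Taking imaginary parts in (T4),

$$\int\frac{\nu(dx)}{|x-\omega(z)|^2}=\frac{\operatorname{Im}G(z)}{\operatorname{Im}\omega(z)}\le1,$$

so $|G|\le1$ by Cauchy–Schwarz. On $(-\infty,0)$, $G$ is positive and increasing. Hence $\omega$ maps this interval onto $(-\infty,t)$, where $t=G(0^-)\in(0,1]$.

By Fatou's lemma, $\int(x-w)^{-2}\nu(dx)\le1$ for all $w<t$. Thus $\nu([w-\delta,w+\delta])\le\delta^2$ for all $\delta>0$, and covering by short intervals gives $\nu((-\infty,t))=0$. The equation in (T4) therefore extends to real $z<0$. Letting $z\uparrow0$ yields $\int g(x-t)\,\nu(dx)=t$.

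The laws on $[-1,\infty)$ with mean at most $C$ form a weakly compact set. Consequently there is $\delta>0$ such that, for every such law,

$$(\nu\boxplus\mathrm{sc})((-\infty,-\delta))\le\delta\quad\Longrightarrow\quad\min_{t\in[0,1]}\Big[\int g_k(x-t)\,\nu(dx)-t\Big]\le\eta. \tag{6}$$

Otherwise, a limit of counterexamples as $\delta\downarrow0$ would contradict the preceding paragraph.

Let $\nu_x$ be the empirical distribution of $x$. By (6), it suffices to show that the spectral distribution of $\operatorname{diag}(x)-W$ is within Lévy distance $\delta/2$ of $\nu_x\boxplus\mathrm{sc}$ for all admissible $x$.

Put $\delta'=\delta/10$. Truncate the entries of $x$ at $(C+1)/\delta'$ and round them to $\delta'\mathbb Z$. Truncation affects at most $\delta'N$ entries, and rounding moves each entry by at most $\delta'$. By interlacing, Weyl's inequality, and (T4), both distributions move by at most $2\delta'$. It remains to obtain accuracy $\delta'$ for $e^{O(N)}$ bounded deterministic vectors.

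For each of them, the Lévy distance tends to zero in probability by (T4). The convergence is uniform, by passing to subsequences. Accuracy $\delta'$ can be tested on finitely many ramp functions, each a difference of convex Lipschitz functions. For a convex $1$-Lipschitz $\varphi$, the statistic $N^{-1}\operatorname{tr}\varphi(\operatorname{diag}(x)-W)$ is a convex, $\sqrt{2/(Nd)}$-Lipschitz function of $(J_{ij})_{i<j}$, as in [21]. Talagrand's inequality bounds each failure probability by $e^{-\Omega(Nd)}$. Since $d\to\infty$, a union bound concludes the proof. ∎

The converse is a finite-dimensional form of one inequality in Lehner's formula [22].

**Lemma 4** *(Sufficient condition).* Fix $\delta>0$. Uniformly in $\sigma$ and in deterministic $B\succ0$,

$$\mathbb P\big[W\preceq B+(N^{-1}\operatorname{tr}B^{-1}+\delta)I\ \big|\ \sigma\big]\to1.$$

*Proof:* By (T5), it suffices to show that $\mathbb E\lambda_{\max}(W^{\rm g}-B)\le N^{-1}\operatorname{tr}B^{-1}$. Add independent $\mathcal N(0,2/N)$ diagonal entries to $W^{\rm g}$, which can only increase the left side. For unit vectors $v,w$, the variance of $v^\top W^{\rm g}v-w^\top W^{\rm g}w$ is then $\frac4N(1-(v^\top w)^2)\le\frac4N\|v-w\|^2$. The Sudakov–Fernique inequality for processes with equal means [23] gives

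$$\mathbb E\lambda_{\max}(W^{\rm g}-B)\le\mathbb E\sup_{v\in\mathbb R^N}\Big(\frac{2\xi^\top v}{\sqrt N}-v^\top Bv\Big)=\frac{\operatorname{tr}B^{-1}}N.\qquad∎$$

### D. Signed Graphs with Prescribed Degrees

Lemma 4 requires a deterministic $B$. We cannot simply condition on $\ell$, because the degree profiles we need are exponentially rare. The next lemma produces these profiles at their Gaussian cost while keeping $\Pi W\Pi$ close to that of a typical matrix.

Let $\Sigma=I+\mathbf 1\mathbf 1^\top/N$, and let $\gamma$ be the density of $\mathcal N(0,\Sigma)$.

**Lemma 5** *(Prescribing the degrees).* Fix $C>0$ and condition on $\sigma$. Let $\mathcal X$ be a Borel subset of $\{x\in[-C,C]^N:|\bar x-\chi_\sigma|\le1/N\}$. For each $x\in\mathcal X$, let $\mathcal W_x$ be a set of matrices with $\mathbb P[W\in\mathcal W_x]\ge\frac12$. Let $\mathcal A$ be the set of possible values $W'$ of $W$ such that, for some $x\in\mathcal X$ and $W^\circ\in\mathcal W_x$,

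$$\overline{W'\mathbf 1}=\chi_\sigma,\qquad\|W'\mathbf 1-x\|_\infty\le\Lambda^{-1/4},\qquad\|\Pi(W'-W^\circ)\Pi\|\le\Lambda^{-1/4}. \tag{7}$$

Then $\mathbb P[W\in\mathcal A]\ge e^{-o(N)}\int_{\mathcal X}\gamma(x)\,dx$, where the $o(N)$ term depends only on $C$.

*Proof:* Put $\varepsilon=\Lambda^{-2}$ and $\alpha=\sqrt{1-\varepsilon}$, and recall that $\sqrt d\ge\Lambda^8$. Obtain $W'$ from $W$ by resampling each upper entry independently with probability $1-\alpha$. The pair $(W,W')$ is exchangeable. Write $\ell'=W'\mathbf 1$.

Given $W$, the upper entries of $W'$ are independent, with means $\alpha W_{ij}$ and variances

$$v_{ij}=\frac\varepsilon N+\alpha(1-\alpha)U_{ij},\qquad U_{ij}=W_{ij}^2-\frac1N=\frac{2p-1}{\sqrt d}\,\sigma_i\sigma_jW_{ij}.$$

Setting $U_{ii}=0$, we have $\|U\|\le\|W\|/\sqrt d$. Also $\alpha(1-\alpha)\le\varepsilon$. Call $W$ *regular* if $\|W\|\le\Lambda$ and $\|W\mathbf 1\|_\infty\le\Lambda$.

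*Step 1: Exponential moments.* Let $W$ be regular and $\|u\|_\infty\le4\Lambda^3$. We have

$$u^\top(\ell'-\alpha\ell)=\sum_{i<j}(u_i+u_j)(W'_{ij}-\alpha W_{ij}),\qquad\frac1N\sum_{i<j}(u_i+u_j)^2=u^\top\Sigma u-\frac{2\|u\|^2}N.$$

Moreover, $|\sum_{i<j}(u_i+u_j)^2U_{ij}|\le2N\|u\|_\infty^2\|U\|$ and $\sum_{i<j}v_{ij}=O(\varepsilon N)$. The cubic errors in (T1) sum to $O(\Lambda^9d^{-1/2}\varepsilon N)$. Hence

$$\log\mathbb E\big[e^{u^\top(\ell'-\alpha\ell)}\mid W\big]=\tfrac\varepsilon2u^\top\Sigma u+O(N/\Lambda). \tag{8}$$

Let $\gamma_\varepsilon$ be the density of $\mathcal N(0,\varepsilon\Sigma)$. For $x\in\mathbb R^N$, take $u=(\varepsilon\Sigma)^{-1}(x-\alpha\ell)$ and define

$$\psi_x(W,W')=\frac{\gamma_\varepsilon(\ell'-x)}{\gamma_\varepsilon(\ell'-\alpha\ell)}=\exp\Big\{u^\top(\ell'-\alpha\ell)-\tfrac\varepsilon2u^\top\Sigma u\Big\}.$$

Since $\Sigma^{-1}=I-\mathbf 1\mathbf 1^\top/(2N)$, (8) gives $\mathbb E[\psi_x\mid W]=e^{o(N)}$ whenever $W$ is regular and $\|x\|_\infty\le\Lambda+1$.

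*Step 2: Reversal.* Exchange $W$ and $W'$ in the last statement and integrate against $\gamma(x)\,dx$. For regular $W'$, this gives

$$\mathbb E\left[\frac{\int_{\|x\|_\infty\le\Lambda+1}\gamma(x)\gamma_\varepsilon(\ell-x)\,dx}{\gamma_\varepsilon(\ell-\alpha\ell')}\ \middle|\ W'\right]\le e^{o(N)}.$$

If $W$ is regular, the numerator is at least $e^{-o(N)}\gamma(\ell)$. To see this, restrict to $x=\ell+\zeta$ with $\|\zeta\|_\infty\le\Lambda^{-1/4}$. This symmetric set has $\gamma_\varepsilon$-measure $1-o(1)$, and $\gamma(\ell+\zeta)+\gamma(\ell-\zeta)\ge2\gamma(\ell)e^{-\|\zeta\|^2/2}$.

Because $\alpha^2+\varepsilon=1$, we also have $\gamma(\ell)\gamma_\varepsilon(\ell'-\alpha\ell)=\gamma(\ell')\gamma_\varepsilon(\ell-\alpha\ell')$. Let $\mathcal E$ be the event that $W$ and $W'$ are regular and $W'\in\mathcal A$. Averaging over regular $W'\in\mathcal A$, we obtain

$$e^{o(N)}\,\mathbb P[W'\in\mathcal A]\ge\mathbb E\left[\frac{1_{\mathcal E}\,\gamma(\ell')}{\gamma_\varepsilon(\ell'-\alpha\ell)}\right]\ge\int_{\mathcal X}\mathbb E[1_{\mathcal E}\,\gamma(\ell')\,\psi_x]\,dx. \tag{9}$$

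The last inequality uses $\int_{\mathcal X}\gamma_\varepsilon(\ell'-x)\,dx\le1$.

*Step 3: Steering the degrees.* Fix $x\in\mathcal X$. By the Bernstein inequalities, with probability $1-o(1)$,

$$\|W\|+\|\ell\|_\infty+\sqrt d\,\|U\mathbf 1\|_\infty=O(\sqrt\Lambda),\qquad\sqrt d\,\|U(x-\alpha\ell)\|_\infty=O(\Lambda). \tag{10}$$

For the term $U\ell$, write $(U\ell)_i=\sum_{j\ne i}U_{ij}(\ell_j-W_{ij})+\sum_jU_{ij}W_{ij}$. The coefficients $\ell_j-W_{ij}$ are independent of row $i$ and are $O(\sqrt\Lambda)$ with high probability, so Bernstein's inequality applies conditionally. The second sum is at most $d^{-1/2}(1+\|U\mathbf 1\|_\infty)$ in absolute value.

Thus, with probability at least $\frac14$, $W$ lies in $\mathcal W_x$ and satisfies (10). Fix such a $W$, which is regular. The vector $u$ of Step 1 then satisfies $\|\varepsilon u\|_\infty=O(\sqrt\Lambda)$ and $\|\varepsilon Uu\|_\infty=O(\Lambda/\sqrt d)$. Also $\sum_jv_{ij}=O(\varepsilon)$ for every $i$.

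For $|\kappa|\le\Lambda^{-2}$, put $\tilde u=u+\kappa\mathbf 1$, and let $Q$ be the conditional law of $W'$ tilted by $\tilde u^\top\ell'$. The upper entries remain independent. By (T1),

$$\mathbb E_QW'_{ij}=\alpha W_{ij}+(\tilde u_i+\tilde u_j)v_{ij}+O(\Lambda^5d^{-1/2}v_{ij}).$$

The error terms have absolute row sums $O(\Lambda^{-5})$. The part involving $U$ is $\alpha(1-\alpha)(\operatorname{diag}(\tilde u)U+U\operatorname{diag}(\tilde u))$, whose norm and row sums are $O(\Lambda^{-7})$. Therefore

$$\mathbb E_QW'=\alpha W+\frac\varepsilon N(\tilde u\mathbf 1^\top+\mathbf 1\tilde u^\top)+T,\qquad\|T\|+\|T\mathbf 1\|_\infty=O(\Lambda^{-5}). \tag{11}$$

In particular, $\mathbb E_Q\ell'=x+2\varepsilon\kappa\mathbf 1+T\mathbf 1$. The number $2\varepsilon\kappa$ sweeps $[-2\Lambda^{-4},2\Lambda^{-4}]$, so by continuity some $\kappa$ gives $\mathbb E_Q\overline{\ell'}=\chi_\sigma$. For this $\kappa$, (2) and (T2) give $Q[\overline{\ell'}=\chi_\sigma]\ge N^{-2}$.

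By the Bernstein inequalities, outside an event of $Q$-probability $N^{-3}$,

$$\|W'-\mathbb E_QW'\|+\|\ell'-\mathbb E_Q\ell'\|_\infty=O\big(\sqrt{\varepsilon\Lambda}+\Lambda/\sqrt d\big)=O(\Lambda^{-1/2}).$$

The middle term in (11) has norm $O(\sqrt\Lambda)$ and vanishes when multiplied by $\Pi$ on both sides. Hence, with $Q$-probability at least $N^{-2}-N^{-3}$, the matrix $W'$ is regular and satisfies (7) with $W^\circ=W$.

On that event, $\gamma(\ell')=e^{o(N)}\gamma(x)$. By (8), the density of $Q$ with respect to the untilted conditional law is $e^{o(N)}\psi_x$ there, since replacing $\tilde u$ by $u$ changes the exponent by $O(|\kappa|\Lambda N)=o(N)$. The integrand in (9) is thus at least $e^{-o(N)}\gamma(x)$, uniformly in $x$. As $W'$ and $W$ have the same law, the lemma follows. ∎

### E. Conditional Probability of Stability

We now combine the lemmas to answer Problem 1(i).

**Theorem 2** *(Conditional probability of stability).* Under Assumption 1,

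$$\limsup_{N\to\infty}\frac1N\log\mathbb P[H\succeq0\mid\mathcal H=h]\le-\mathcal I_F(m)-\frac{\chi_-^2}4.$$

If Assumption 2 also holds, then

$$\lim_{N\to\infty}\frac1N\log\mathbb P[\sigma\text{ is stable}\mid\mathcal H=h]=-\mathcal I_F(m)-\frac{\chi_-^2}4,$$

and the events $H\succ0$ and $H\succeq0$ have the same rate.

*Proof:* Suppose first that $p_2=\frac12$. By Lemma 1, it suffices to prove

$$\limsup\tfrac1N\log\mathbb P[H\succeq0,\ \mathcal H=h]\le-\mathcal I_F(m)-\chi^2/4 \tag{12}$$

and, under Assumption 2,

$$\liminf\tfrac1N\log\mathbb P[H\succ0,\ \mathcal H=h]\ge-\mathcal I_F(m)-\chi^2/4. \tag{13}$$

*Upper bound.* Fix a finite $\mathcal I'<\mathcal I_F(m)$, and let $x=\ell-s_\sigma\sigma+r$. On the event in (12), equation (1) shows that $x_i\ge-1$, that $\bar x=m+o(1)$, and that $\operatorname{diag}(x)-W$ has at most one negative eigenvalue.

We first bound $s_\sigma$. At least $N/2$ nodes carry the majority spin, and at each of them $\ell_i\ge|s_\sigma|-1-\|r\|_\infty$. Given $\sigma$, the sum of $\ell_i$ over these nodes has exponential moment at most $e^{2N}$ by (T1). So for a large constant $s_0$, the case $|s_\sigma|>s_0$ contributes at most $e^{-N(\mathcal I'+\chi^2/4)}$. In the remaining case, $\bar\sigma=o(1)$ and $\bar\ell=\chi+o(1)$.

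Define $Z_k$ and $\Phi_F^{(k)}$ using $V_k$ in place of $V$. The functions $\Phi_F^{(k)}$ are continuous and increase to $\Phi_F$. By compactness, there are $k$, $\eta>0$, and finitely many pairs $(\beta,\tau)$ such that each $(c,s)\in[m-2,m+1]\times[-s_0,s_0]$ satisfies

$$\Phi^{(k)}_F(c,s;\beta,\tau)-\beta(m+2\eta)>\mathcal I' \tag{14}$$

for one of these pairs. Apply Lemma 3 and use that $V_k$ is Lipschitz. Outside an event of probability $e^{-\Omega(Nd)}$, there is $c\in[m-2,m+1]\cap N^{-1}\mathbb Z$ such that, with $s=s_\sigma$,

$$\overline{V_k(y)}\le m+2\eta,\qquad\text{where }y=\Pi\ell+f-s\sigma+c\mathbf 1.$$

There are $O(N^2)$ possible pairs $(c,s)$. Fix one, together with $(\beta,\tau)$ from (14). Its contribution is at most $e^{o(N)}\mathbb Ee^\Gamma$, where

$$\Gamma=N\Big[\tfrac\chi2(\bar\ell-\chi)+\tau\bar\sigma+\beta\big(m+2\eta-\overline{V_k(y)}\big)\Big].$$

Given $\sigma$, we replace the entries of $W$ by Gaussians one at a time, following Lindeberg's method [24]. The first three derivatives of $\Gamma$ in any one entry are uniformly bounded, because the derivative of $\Pi\ell$ is a constant vector whose absolute entries sum to at most $4$. As a function of that entry $w$,

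$$e^{\Gamma(w)-\Gamma(0)}=1+a_1w+a_2w^2+O(|w|^3e^{O(|w|)}),$$

with $a_1,a_2$ bounded and independent of $w$. Each replacement therefore multiplies the expectation by $1+O(N^{-1}d^{-1/2})$. The total factor is $e^{O(N/\sqrt d)}$.

In the Gaussian model, $\bar\ell$ has variance $2(N-1)/N^2$ and is independent of $\Pi\ell$, which is distributed as $\sqrt{1-2/N}\,\Pi\xi$. The first term of $\Gamma$ contributes $e^{-N\chi^2/4+O(1)}$. Since $\bar\xi$ is independent of $\Pi\xi$ and $V_k$ is Lipschitz, replacing $\Pi\xi$ by $\xi$ loses at most a factor $e^{O(\sqrt N)}$. The expectation then factorizes:

$$\mathbb E\big[e^{-\beta N\overline{V_k(y)}}\mid\sigma\big]\le e^{o(N)}\prod_iZ_k(c+f_i-s\sigma_i,\beta).$$

Averaging over $\sigma$ with weight $e^{\tau N\bar\sigma}$ turns the product into $e^{-N\Phi_F^{(k)}+o(N)}$, uniformly in $(c,s)$. By (14), $\mathbb Ee^\Gamma\le e^{-N(\mathcal I'+\chi^2/4)+o(N)}$. Letting $\mathcal I'\uparrow\mathcal I_F(m)$ proves (12).

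*Lower bound.* We may assume $m>2$. Let $(c,s)$ be optimal in (4), and fix $\eta>0$. Take the tilted law of Lemma 2(i) at a value slightly below $m$. Given $(F,S)$, condition $Y$ to lie in $[1/R,R]$ with $R$ large. The resulting law has $\mathbb ES=0$, has $\mathbb EV(Y)<m-\delta$ for some $\delta>0$, and has mean relative entropy at most $\mathcal I_F(m)+\eta$. Define

$$\mathcal Y=\{y\in[1/R,R]^N:\overline{V(y)}\le m-\delta\}.$$

Sample $(\sigma_i,y_i)$ independently from this law, with $f_i$ in place of $F$. The law depends continuously on $f_i$, and its log-density with respect to $P_{c,s}$ is bounded on its support. By the law of large numbers, with probability tending to one, $\bar\sigma=o(1)$, $y\in\mathcal Y$, and the total log-density is at most $N(\mathcal I_F(m)+2\eta)$. Under the product of the laws $P_{c,s}$, the first two conditions therefore hold with probability at least $\frac12e^{-N(\mathcal I_F(m)+2\eta)}$.

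Let $n\equiv N\pmod2$ be nearest to $s\sqrt d/p$, so that $n=o(N)$. Flip $o(N)$ spins to reach $\mathbf 1^\top\sigma=n$, keeping $y$ fixed. This map is at most $e^{o(N)}$-to-one and changes the density of $(\sigma,y)$ by a factor $e^{o(N)}$. Hence

$$2^{-N}\sum_{\mathbf 1^\top\sigma=n}\mathbb P[c\mathbf 1+f-s\sigma+\xi\in\mathcal Y]\ge e^{-N(\mathcal I_F(m)+3\eta)}. \tag{15}$$

Fix $\sigma$ in this sum, and note that $s_\sigma\to s$ and $\chi_\sigma\to\chi$. Let

$$\mathcal X=\{x:\ |\bar x-\chi_\sigma|\le1/N,\ \ \Pi x=\Pi(y-f+s\sigma)\text{ for some }y\in\mathcal Y\}.$$

Under $\gamma$, the average $\bar x$ is $\mathcal N(0,2/N)$ and is independent of $\Pi x$, which is distributed as $\Pi\xi$. Thus

$$\int_{\mathcal X}\gamma\ge e^{-N\chi^2/4-o(N)}\,\mathbb P[c\mathbf 1+f-s\sigma+\xi\in\mathcal Y]. \tag{16}$$

It remains to choose the sets $\mathcal W_x$ in Lemma 5 so that (7) forces $H\succ0$. For $x\in\mathcal X$, take a corresponding $y$ and add to it the smallest nonnegative multiple of $\mathbf 1$ that makes $\overline{y^{-2}}\le1$. This preserves $\Pi y$. It does not increase $\overline{V(y)}$, whose derivative along the shift is $1-\overline{y^{-2}}$. Set

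$$q=\rho\bar r,\qquad B=\operatorname{diag}(y)-\frac{ff^\top}{Nq}.$$

By Cauchy–Schwarz and Assumption 2, $\overline{f^2/y}\le\rho q$. Hence $B\succeq(1-\rho)\operatorname{diag}(y)$. The difference $B^{-1}-\operatorname{diag}(y)^{-1}$ has rank at most one and norm at most $R/(1-\rho)$. By Lemma 4, the set

$$\mathcal W_x=\{W^\circ:\ W^\circ\preceq B+(\overline{y^{-1}}+\delta/2)I\}$$

has probability at least $\frac12$ for large $N$.

Let $W'$ satisfy (7). Its network has $\mathcal H=h$ by (2). Uniformly in $i$,

$$(W'\mathbf 1-s_\sigma\sigma+r)_i=y_i+m-\bar y+o(1)\ge y_i+\overline{y^{-1}}+\delta-o(1).$$

Drop the positive semidefinite last term of (1), and use (7) to replace $W'$ by $W^\circ$. For every $z\perp\mathbf 1$, the Hessian of this network satisfies

$$\frac{z^\top Hz}{\sqrt d}\ge\frac{(f^\top z)^2}{Nq}+\frac\delta4\|z\|^2.$$

Since $H\mathbf 1=\sqrt d\,r$, every nonzero $v=z+t\mathbf 1$ satisfies

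$$\frac{v^\top Hv}{\sqrt d}\ge\frac\delta4\|z\|^2+\frac{(f^\top z)^2}{Nq}+2tf^\top z+t^2N\bar r\ge\frac\delta4\|z\|^2+t^2N(\bar r-q)>0.$$

Combining Lemma 5 with (15) and (16), and letting $\eta\downarrow0$, proves (13).

*Biased spins.* If $|\bar\sigma|>d^{-1/8}$, then $\chi_\sigma\ge d^{1/4}-O(1)$, so (3) gives $\mathbb P[\mathcal H=h\mid\sigma]\le e^{-N(d^{1/4}-O(1))}$. Every other $\sigma$ has probability $2^{-N}(4p_2(1-p_2))^{N/2}e^{o(N)}$. The factor depending on $p_2$ cancels in the conditional probability, so the result holds for all $p_2\in(0,1)$. ∎

The proof does not use the signs of the individual $\mu_i$. Replacing $r$ by $r-z\mathbf 1$ therefore gives the upper tail of the smallest eigenvalue. For homogeneous $\mu$ and any $z<\lim\bar r$,

$$\lim_{N\to\infty}\frac1N\log\mathbb P[\lambda_{\min}(H)>z\sqrt d\mid\mathcal H=h]=-\mathcal I_0(m-z)-\frac{\chi_-^2}4.$$

For $z>\lim\bar r$ the event is eventually empty, because $\bar r\sqrt d$ is an eigenvalue.

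## VI. Design Principles for Ising Machines

We turn to Problem 1(ii). Lowering the energy increases $m$ and does not increase $\chi_-$. By Theorem 2 and Lemma 2(ii), it raises the probability of stability by an exponential factor when $m>2$. A positive mean eigenvalue is far from sufficient, since stability is superexponentially unlikely for $m\le2$. Heterogeneity acts in the opposite direction to low energy.

**Corollary 1** *(Cost of heterogeneity).* Let Assumption 1 hold with $\bar\mu>0$, $m>2$, and $F\not\equiv0$. Then

$$\limsup_{N\to\infty}\frac1N\log\frac{\mathbb P[\sigma\text{ is stable for }\mu\mid\mathcal H=h]}{\mathbb P[\sigma\text{ is stable for }\bar\mu\mathbf 1\mid\mathcal H=h]}\le\mathcal I_0(m)-\mathcal I_F(m)<0.$$

*Proof:* Apply the upper bound of Theorem 2 to $\mu$ and the exact rate to $\bar\mu\mathbf 1$. The strict inequality is Lemma 2(iii) with $t=0$. ∎

This corollary does not need Assumption 2. Although heterogeneity increases the spectral variance [4], in large networks it does not raise the exponent of the probability of stability at any energy in our range. If the $\mu_i$ vary by $o(\sqrt d)$, then $F\equiv0$ and the rate function is unchanged. These statements concern parameters chosen independently of the graph, and they do not compare basins of attraction.

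The theorem also controls all $2^N$ configurations of a single graph. By (12) and (13), under both assumptions and for $m>2$, the expected number of stable configurations at energy $h$ is

$$\exp\{N(\log2-\chi^2/4-\mathcal I_F(m))+o(N)\}.$$

The upper bound in this formula locates the useful range of regularization.

**Corollary 2** *(Window for the regularization).* Let Assumption 1(i) and (ii) hold.

(i) If $\bar\mu\le0.42\sqrt d$, then with probability $1-e^{-\Omega(N)}$ no spin configuration is stable, including the global minimizers.

(ii) If $\min_i\mu_i\ge(1+\eta)\sqrt d$ for a fixed $\eta>0$, then with probability $1-o(1)$ every configuration whose energy cannot be lowered by one spin flip is stable.

*Proof:* (i) We first bound $\mathcal I_0(m)$ for $m>2$. By Lemma 2(i) and (iv), it is the relative entropy, with respect to some $\mathcal N(c,1)$, of a variable $Y$ with $\mathbb EV(Y)=m$. Write the differential entropy of $Y$ as $\frac12\log(2\pi ev)$, so that $v\le\operatorname{Var}Y$. Using $2v\ge1+\log(2v)$,

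$$\mathcal I_0(m)\ge\tfrac12(v-1-\log v)\ge\tfrac14(\log2-1-\log v).$$

Substitute $z=\sqrt y-1/\sqrt y$, so that $V=2+z^2$. The even part of $dy/dz$ is $(z^2+2)/\sqrt{z^2+4}\le1+3z^2/8$. This gives

$$\int_0^\infty e^{-3V(y)/2}\,dy\le\tfrac98\,e^{-3}\sqrt{2\pi/3}.$$

By Gibbs' inequality, the entropy of $Y$ is at most $\frac32m$ plus the logarithm of this integral. Thus $\log v\le3(m-2)-1+\log\frac{27}{64}$, and

$$\mathcal I_F(m)\ge\mathcal I_0(m)\ge\tfrac14\big(\log\tfrac{128}{27}-3(m-2)\big).$$

This also holds for $m\le2$, where the rates are infinite. Since $m\le\chi+0.84$ and $\chi^2-3\chi\ge-2.25$,

$$\chi^2/4+\mathcal I_F(m)\ge\tfrac14\big(\log\tfrac{128}{27}+1.23\big)>0.696>\log2.$$

Take $\sigma$ uniform. Passing to subsequences in (12) shows that, for large $N$, $\mathbb P[H\succeq0,\ \mathcal H=h]\le e^{-0.696N}$ for all $h$ with $\chi_N\in[-1,2]$. If $\chi_N<-1$, the trace of $H$ is negative. If $\chi_N>2$, the energy level has probability at most $e^{-N+o(N)}$ by (3). A union bound over the $O(N^2)$ energies and $2^N$ configurations proves (i).

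(ii) At such a configuration, $A\mathbf 1\ge0$ entrywise. Therefore $H/\sqrt d\succeq(2+2\eta-p/\sqrt d)I-W$. For a given graph, the spectrum of $W$ does not depend on $\sigma$. Lemma 4 with $B=I$ gives $W\preceq(2+\eta)I$ with probability $1-o(1)$. ∎

## VII. Conclusion

We determined the exponential rate at which a spin configuration of prescribed energy is stable in a random antiferromagnetic OIM. The conditional mean eigenvalue of [4] enters as the argument of this rate, which is finite only above $2\sqrt d$. Lower energy improves stability, while heterogeneity at fixed mean impairs it. For homogeneous machines, the regularization needed to stabilize a global minimizer lies between $0.42\sqrt d$ and $(1+o(1))\sqrt d$ with high probability.

Three questions remain open. Beyond Assumption 2, we proved only the upper bound. Graphs of bounded degree are not covered, and the exponent $16$ in Assumption 1 has not been optimized. Finally, our count of stable configurations is an expectation over graphs, which may exceed the count for a typical graph. Determining the typical count would locate the stabilization threshold within the window of Corollary 2.
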